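# Online variance minimization against an arbitrary class of directions

Claude

*Autonomous unpublished manuscript*

**Abstract** In online variance minimization an algorithm predicts with density matrices and receives covariance matrices with eigenvalues in $[0,1]$. We study its minimax total loss when some direction in a known compact set $S$ of unit vectors has total variance at most a known budget $L$. The bound of Warmuth and Kuzmin for Matrix Hedge measures $S$ by a quantum relative entropy. We show that the right measure is a truncated entropy $H_L(S)$. For all $S$ and $L$ the minimax loss is within a universal constant factor of $H_L(S)$. As $H_L(S)\to\infty$, the ratio lies between $1-o(1)$ and $e/(e-1)+o(1)$, and neither constant can be improved. For $L=0$ the minimax loss equals the largest min-entropy of a mixture of dyads from $S$, up to an additive constant. The upper bounds come from a clipped version of Matrix Hedge. The original update cannot attain them: on a certain class with $L=0$, it loses $\Omega(\ln n)$ for every start matrix and every constant learning rate, although the minimax loss is at most $\ln\ln n+O(1)$.

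**Keywords** Online learning · Density matrix · Matrix Hedge · Minimax loss · Min-entropy · Restricted invertibility

## 1 Introduction

Warmuth and Kuzmin (2012) study the following game. In trial $t$ the algorithm chooses an $n\times n$ density matrix $W^{t-1}$. It then sees a covariance matrix $0\preceq C^t\preceq I$ and loses $\operatorname{tr}(W^{t-1}C^t)$. Its total loss $L_{\rm alg}$ is compared with the total variance $L_u=u^\top C^{\le T}u$ along a unit vector $u$, where $C^{\le t}=C^1+\dots+C^t$. The Matrix Hedge algorithm predicts with $W^t\propto\exp(\log W^0-\eta C^{\le t})$, and their Theorem 3.1 gives

$$L_{\rm alg}\le\frac{\eta L_u+\Delta(uu^\top,W^0)}{1-e^{-\eta}},\qquad \Delta(uu^\top,W^0)=-u^\top(\log W^0)u. \tag{1.1}$$

On the whole sphere, the lower bounds of the expert setting leave little room for improvement. But (1.1) also says how much prior knowledge about $u$ is worth, and here the expert setting is no guide. Experts correspond to orthogonal directions, whereas a general set of candidate directions contains many that overlap.

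We therefore fix an arbitrary nonempty compact set $S$ of unit vectors, called the *comparison class*, and a budget $L\ge0$. Both are known to the algorithm, which may still predict with any density matrix. The *minimax loss* is

$$M(S,L)=\inf_{\text{algorithms}}\ \sup\Bigl\{L_{\rm alg}:\ \min_{u\in S}L_u\le L\Bigr\},$$

where the supremum is over sequences of every finite length.

Let $\mathcal D(S)$ be the convex hull of the dyads $uu^\top$ with $u\in S$. For a density matrix $U$ with eigenvalues $p_1\ge\dots\ge p_n$, define

$$H_L(U)=\min_{1\le k\le n}\frac{L+\sum_{i\le k}p_i\ln(1/p_i)}{\sum_{i\le k}p_i},\qquad H_L(S)=\max_{U\in\mathcal D(S)}H_L(U). \tag{1.2}$$

Our main result is that whenever $h=H_L(S)\ge1$,

$$h-11\ln(4h)-20\ \le\ M(S,L)\ \le\ \frac{e}{e-1}\,(h+1). \tag{1.3}$$

Both leading constants are best possible. Moreover, $M(S,L)=\Theta(H_L(S))$ with universal constants and no restriction on $h$. These statements concern the total loss. They do not determine the regret $M(S,L)-L$ when it is much smaller than $L$.

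### 1.1 Min-entropy versus von Neumann entropy

Let $\chi(S)$ be the largest von Neumann entropy $-\operatorname{tr}(U\log U)$ over $\mathcal D(S)$. Since $-\operatorname{tr}(U\log W^0)\ge-\operatorname{tr}(U\log U)$, no start matrix brings the worst-case numerator of (1.1) below $\eta L+\chi(S)$. This corresponds to always choosing $k=n$ in (1.2), with budget $\eta L$. Our algorithm has the numerator $H_{\eta L}(S)+1$.

When $L=0$, the best choice is $k=1$, and $H_0(U)=\ln(1/p_1)$ is the min-entropy. By the minimax theorem, $H_0(S)=\ln\vartheta(S)$, where

$$\frac1{\vartheta(S)}=\min_{U\in\mathcal D(S)}\lambda_{\max}(U)=\max_{W}\ \min_{u\in S}\,u^\top Wu \tag{1.4}$$

and $W$ ranges over all density matrices. In this case we prove the sharper bounds

$$\ln\vartheta(S)-45\ \le\ M(S,0)\ \le\ \ln\vartheta(S). \tag{1.5}$$

Thus the logarithm in $-u^\top(\log W^0)u$ moves outside the quadratic form.

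The two entropies can be far apart. Suppose we have a warm start: a unit vector $v$ with $S=\{u:(u\cdot v)^2\ge1/2\}$. Then $\chi(S)\ge\frac12\ln(n-1)$, while $H_L(S)\le2L+\ln2$ in every dimension. For a related class we show that Matrix Hedge itself, and not just its bound, is exponentially worse than the minimax loss.

### 1.2 Relation to previous work

Matrix Hedge goes back to Tsuda et al. (2005), Warmuth and Kuzmin (2012), and Arora and Kale (2007). For experts, the asymptotic optimality of the Hedge bound is due to Vovk (1998); see also Freund and Schapire (1997). Abernethy et al. (2008) solve the expert game with binary losses and a budget, using an adversary that charges a random expert in each trial. Nie et al. (2016) obtain the optimal order of the regret for online PCA against all subspaces of a given dimension.

Several later papers ask when the $\ln n$ term can be reduced. Gong et al. (2025) achieve regret $O(\sqrt{T\Delta(U,I/n)})$ for all density matrices $U$ at once, but this divergence is $\ln n$ for every dyad. In online learning of quantum states (Aaronson et al. 2018), Meyer et al. (2025) show that the class of all pure states is as hard as that of all mixed states. Bansal and Liu (2026) obtain tight bounds by restricting the measurements. Garber (2019) uses a warm start for online PCA on partly stochastic data. We know of no earlier characterization of the minimax loss for general classes of directions.

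Our tools have the following origins.

- With $W$ restricted to dyads, $\vartheta(S)$ is the value that Lovász (1979) assigns to an orthonormal representation. The density matrix version appears in Dalai's (2013) work on channel coding.
- The function $\max(e^x-1,0)$ is used by Tropp (2015, Chap. 7), following an idea of Minsker (2017), to remove the dimension from matrix tail bounds. Shifted entropies are common in competitive analysis (Buchbinder et al. 2014).
- Updating a hypothesis by postselection appears in Aaronson et al. (2018), starting from the maximally mixed state.
- Lemma 3.1 is a variant of the restricted invertibility theorem of Bourgain and Tzafriri (1987). Its proof follows Tropp (2009) and Rudelson and Vershynin (2007).
- Projecting random vectors onto a spectral subspace to make them distinguishable is an idea from quantum coding (Hausladen et al. 1996).

### 1.3 Outline of the paper

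Section 2 introduces the clipped update and proves the upper bounds. Section 3 proves the lower bounds, first for all algorithms and then for Matrix Hedge. Section 4 lists open problems. Appendix A proves the lemma on nearly orthonormal samples. Appendix B treats small values of $H_L(S)$ and the optimality of the constants.

## 2 Upper bounds for an arbitrary class

We first collect some properties of $H_L$. We then motivate the update, prove a relative loss bound for every start matrix, and choose the start matrix by duality.

### 2.1 Definitions

All matrices are real, and $\|\cdot\|$ denotes the Euclidean or spectral norm. A density matrix is a symmetric positive semidefinite matrix of trace one. We write $x_+=\max(x,0)$ and apply this function to a symmetric matrix through its eigenvalues. Terms with $p_i=0$ count as zero.

We consider deterministic algorithms. This loses nothing, because replacing a random prediction by its mean preserves the expected loss on every fixed sequence.

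From (1.2) we read off

$$L+\ln\frac1{p_1}\ \le\ H_L(U)\ \le\ \frac L{p_1}+\ln\frac1{p_1}. \tag{2.1}$$

We also have the identity

$$\sum_i p_i\,(h+\ln p_i)_+=L\qquad\text{for } h=H_L(U). \tag{2.2}$$

Indeed, by (1.2) the largest of the partial sums $\sum_{i\le k}p_i(h+\ln p_i)$, $k\ge1$, equals $L$. The numbers $h+\ln p_i$ are nonincreasing and the first is nonnegative. So the largest partial sum is the left side of (2.2).

Finally,

$$M(S,\alpha L)\ge\alpha M(S,L)\qquad\text{for }0<\alpha\le1, \tag{2.3}$$

because an algorithm for budget $\alpha L$ can be run on the matrices $\alpha C^t$.

### 2.2 Algorithm and motivation

Matrix Hedge keeps positive weight on every direction. To make a large subspace negligible, it must give each direction in it a very small weight. Every comparator with a component in that subspace then pays for the logarithm of this weight. We avoid the charge by letting weights reach zero.

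The algorithm has a learning rate $\eta>0$ and a start matrix $A\succeq0$. It predicts with

$$W^t=\frac{V^t}{\operatorname{tr}V^t},\qquad V^t=\bigl(\exp(A-\eta C^{\le t})-I\bigr)_+, \tag{2.4}$$

and arbitrarily if $V^t=0$. We call this update *Clipped Matrix Hedge*. It uses one eigendecomposition per trial. The matrix $V^t$ minimizes, over $V\succeq0$, the sum of $\eta\operatorname{tr}(VC^{\le t})$ and the unnormalized quantum relative entropy between $I+V$ and $\exp A$.

For $A=\log W^0+sI$ and $s\to\infty$ we recover Matrix Hedge. At the other extreme, take $A=sW^0$, let $\eta\to\infty$, and then let $s\to0$. This gives the *collapse update*

$$W^t=\frac{P^tW^0P^t}{\operatorname{tr}(W^0P^t)}, \tag{2.5}$$

where $P^t$ is the orthogonal projection onto the kernel of $C^{\le t}$. This is how a quantum state changes under a projective measurement. Warmuth and Kuzmin point out that their update involves no such collapse. We will see that for $L=0$ the collapse is optimal up to an additive constant.

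### 2.3 Proof of relative loss bounds

We use the majorization form of the Golden-Thompson inequality (Bhatia 1997, Sect. IX.3). For symmetric $X,Y$ and every $k$, the sum of the $k$ largest eigenvalues of $e^{X+Y}$ is at most the same sum for $e^{Y/2}e^Xe^{Y/2}$.

**Lemma 2.1** *For symmetric $X$ and $Y\succeq0$,*
$$\operatorname{tr}\bigl(e^{X-Y}-I\bigr)_+\le\operatorname{tr}\bigl((e^X-I)_+\,e^{-Y}\bigr).$$

*Proof* Let $F=e^{-Y/2}$. For symmetric $Z$, the number $\operatorname{tr}(Z-I)_+$ is the maximum over $0\le k\le n$ of the sum of the $k$ largest eigenvalues of $Z$, minus $k$. Hence
$$\operatorname{tr}(e^{X-Y}-I)_+\le\operatorname{tr}(Fe^XF-I)_+.$$
Since $F^2\preceq I$,
$$Fe^XF-I\ \preceq\ F(e^X-I)F\ \preceq\ F(e^X-I)_+F.$$
The last matrix is positive semidefinite, and $Z\mapsto\operatorname{tr}Z_+$ is monotone. The lemma follows. □

**Theorem 2.1** *For any sequence with $0\preceq C^t\preceq I$ and any unit vector $u$ with $u^\top Au>\eta L_u$, Clipped Matrix Hedge satisfies*
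$$L_{\rm alg}\le\frac1{1-e^{-\eta}}\,\ln\frac{\operatorname{tr}(e^A-I)}{\exp(u^\top Au-\eta L_u)-1}.$$

*Proof* Put $Z^t=\operatorname{tr}V^t$, so that $Z^0=\operatorname{tr}(e^A-I)$. For $t\le T$, the largest eigenvalue of $A-\eta C^{\le t}$ is at least $u^\top Au-\eta L_u$. Therefore
$$Z^t\ge\exp(u^\top Au-\eta L_u)-1>0.$$
By convexity, $e^{-\eta C^t}\preceq I-(1-e^{-\eta})C^t$. Lemma 2.1 now gives
$$Z^t\le\operatorname{tr}\bigl(V^{t-1}e^{-\eta C^t}\bigr)\le Z^{t-1}\bigl(1-(1-e^{-\eta})\operatorname{tr}(W^{t-1}C^t)\bigr).$$
Take logarithms, use $\ln(1-x)\le-x$, and sum over trials. □

We now tune the start matrix to the class.

**Theorem 2.2** *For all $S$, $L\ge0$ and $\eta>0$, there is a start matrix $A$ with which Clipped Matrix Hedge satisfies*
$$L_{\rm alg}\le\frac{H_{\eta L}(S)+1}{1-e^{-\eta}}$$
*whenever $\min_{u\in S}L_u\le L$.*

*Proof* Let $h=H_{\eta L}(S)$. For $U\in\mathcal D(S)$ and $0\preceq A\preceq(h+1)I$, define
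$$g(U,A)=\operatorname{tr}(UA)-\eta L-e^{-h-1}\operatorname{tr}(e^A-I).$$

Fix $U$ with eigendecomposition $\sum_ip_iv_iv_i^\top$. By (2.1), at least one eigenvalue satisfies $p_i\ge e^{-h}$. Let $\pi$ be the sum of all such eigenvalues, and put
$$A_U=\sum_{i:\,p_i\ge e^{-h}}(1+h+\ln p_i)\,v_iv_i^\top.$$
Since $h\ge H_{\eta L}(U)$, identity (2.2) gives $\operatorname{tr}(UA_U)\ge\pi+\eta L$. Also $\operatorname{tr}(e^{A_U}-I)\le e^{h+1}\pi-1$. Thus $g(U,A_U)\ge e^{-h-1}$.

The function $g$ is continuous, affine in $U$ and concave in $A$, and both domains are compact and convex. By the minimax theorem, a single $A$ satisfies $g(U,A)\ge e^{-h-1}$ for all $U\in\mathcal D(S)$. In particular,
$$u^\top Au-\eta L>e^{-h-1}\operatorname{tr}(e^A-I)\ge0\qquad\text{for all }u\in S.$$
If $L_u\le L$, then $e^x-1\ge x$ shows that the ratio in Theorem 2.1 is at most $e^{h+1}$. □

The choice $\eta=1$ gives the upper bound in (1.3). The next theorem gives the one in (1.5), when $W^0$ is a maximizer in (1.4).

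**Theorem 2.3** *If $L_u=0$ and $u^\top W^0u>0$, then the collapse update satisfies $L_{\rm alg}\le-\ln(u^\top W^0u)$.*

*Proof* Let $z^t=\operatorname{tr}(W^0P^t)$. Then $z^0=1$, and $z^t\ge u^\top W^0u$ because $P^t\succeq uu^\top$. The kernels are nested and $C^t\preceq I-P^t$. Hence
$$\operatorname{tr}(W^{t-1}C^t)\le1-\frac{z^t}{z^{t-1}}\le\ln\frac{z^{t-1}}{z^t}.$$
Sum over trials. □

## 3 Lower bounds for an arbitrary class

If $S$ contains $N$ orthonormal vectors, an adversary can eliminate them in random order. With $k$ candidates left the algorithm loses at least $1/k$ in expectation, for a total of about $\ln N$.

We imitate this strategy with random vectors from $S$. To keep the leading constant, the candidates must stay almost orthonormal throughout the game. We achieve this in two ways. First, we discard a few candidates each time their number is halved. Second, we project away the directions that many candidates share, and we spend the budget on charging those directions.

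### 3.1 The elimination game

All distributions below have finite support. The first lemma is proved in Appendix A.

**Lemma 3.1** *Let $y_1,\dots,y_m$ be independent copies of a random unit vector $y$ with $\|\mathbb E\,yy^\top\|\le\beta^4/m$, where $0<\beta<1$. One can delete exactly $\lfloor\beta m\rfloor$ of them, chosen as a function of the sample, so that the Gram matrix $G$ of the rest satisfies $\mathbb E\|G-I\|\le40\beta$.*

**Lemma 3.2** *Let $\mu$ be a distribution on $S$, and let $Q_1,\dots,Q_J$ be orthogonal projections with $Q_ju\ne0$ on the support of $\mu$. Put $y_j(u)=Q_ju/\|Q_ju\|$. Suppose that positive numbers $\beta_j$ satisfy*
$$\bigl\|\mathbb E_\mu\,y_j(u)y_j(u)^\top\bigr\|\le\beta_j^4\,2^{-j}\quad(1\le j\le J),\qquad\sum_{j=1}^J\sqrt{\beta_j}\le\frac12.$$
*Then for every algorithm there are a sequence with $0\preceq C^t\preceq I$ and a vector $u$ in the support of $\mu$ such that*
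$$L_{\rm alg}\ge J\ln2-16,\qquad L_u\le\ln2\sum_{j=1}^J\bigl(1-\|Q_ju\|^2\bigr).$$

*Proof* For $J=0$ take the empty sequence. Otherwise let $N=2^J$, and note that $\sum_j\beta_j\le1/4$.

*The adversary.* Draw $u_1,\dots,u_N$ independently from $\mu$. Independently of them, draw index sets
$$\{1,\dots,N\}=X_N\supset X_{N-1}\supset\dots\supset X_1$$
by removing one uniformly random index at a time.

The trials are labeled $k=N,N-1,\dots,2$. Stage $j$ consists of the trials with $2^{j-1}<k\le2^j$. At the start of stage $j$, apply Lemma 3.1 with $\beta=\beta_j$ to the vectors $y_j(u_i)$, $i\in X_{2^j}$. These vectors are independent and identically distributed. *Mark* the deleted indices, and let $\delta_j$ be the resulting value of $\|G-I\|$. Thus $\mathbb E\delta_j\le40\beta_j$. Marks are permanent and do not affect the sets $X_k$.

Consider trial $k$ of stage $j$, and let $B_k$ be the set of indices in $X_k$ that have not been marked so far. If $B_k$ is empty, the game ends. Otherwise the adversary presents
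$$C_k=\frac1k(I-Q_j)+(Q_j-\Pi_k),$$
where $\Pi_k$ projects onto the span of the $y_j(u_i)$ with $i\in B_k\cap X_{k-1}$. The eigenvalues of $C_k$ lie in $\{0,1/k,1\}$. The sets $B_k$ only shrink, so trial $k$ is played exactly when $B_k\neq\emptyset$.

*The loss in one trial.* Condition on the sample and on $X_N,\dots,X_k$. This fixes $B_k$, $\delta_j$ and the prediction of the algorithm. We claim that if $B_k\ne\emptyset$, the conditional expectation of $C_k$ satisfies

$$\mathbb E\,C_k\succeq\frac{1-2\delta_j}{k}\,I. \tag{3.1}$$

We may assume that $\delta_j<1/2$. The Gram matrix of the $y_j(u_i)$, $i\in B_k$, then has its eigenvalues in $[1-\delta_j,1+\delta_j]$. Let $P$ project onto the span of these vectors, and let $(d_i)_{i\in B_k}$ be the dual basis of that span. The dual basis has the inverse Gram matrix, so
$$\|d_i\|^2\le\frac1{1-\delta_j},\qquad\sum_{i\in B_k}d_id_i^\top\succeq\frac{P}{1+\delta_j}.$$
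If the removed index is $i\in B_k$, then $P-\Pi_k=d_id_i^\top/\|d_i\|^2$. If the removed index is marked, then $P-\Pi_k=0$. Therefore
$$\mathbb E(P-\Pi_k)\succeq\frac{1-\delta_j}{k(1+\delta_j)}P\succeq\frac{1-2\delta_j}kP.$$
Since $C_k=\frac1k(I-Q_j)+(Q_j-P)+(P-\Pi_k)$, claim (3.1) follows.

*The game rarely ends early.* For $l\ge j$, let $N_l$ count the indices in $X_k$ that were marked in stage $l$. Given the sample and $X_{2^l}$, the set $X_k$ is a uniform $k$-subset of $X_{2^l}$. So $N_l$ is hypergeometric with fixed parameters, and its mean and variance are at most $\beta_lk$.

The sum $\sum_{l\ge j}N_l$ therefore has mean at most $k/4$. By the triangle inequality in $L^2$, its standard deviation is at most $\sqrt k/2$. If $B_k$ is empty, this sum is at least $k$. Chebyshev's inequality gives $\Pr(B_k=\emptyset)\le4/(9k)$.

*Summing up.* We obtain
$$\mathbb E L_{\rm alg}\ge\sum_{j=1}^J\ \sum_{2^{j-1}<k\le2^j}\frac1k\Bigl(1-\frac4{9k}-80\beta_j\Bigr)\ge J\ln2-15.$$
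Here we used that $\sum_{k=2}^N1/k\ge\ln N-1/2$, and that the sum of $1/k$ over one stage is at most $\ln2$.

Fix an outcome with at least this loss. Let $k_0$ be the last trial played, pick $i\in B_{k_0}$, and delete that trial from the sequence. This lowers $L_{\rm alg}$ by at most one. In every remaining trial we have $i\in B_k\cap X_{k-1}$, so $\Pi_ku_i=Q_ju_i$ and
$$u_i^\top C_ku_i=\frac{1-\|Q_ju_i\|^2}k.$$
Summing over trials gives the bound on $L_{u_i}$. □

### 3.2 Bounds for all algorithms

For a zero budget no projections are needed. The errors $\beta_j$ then form a geometric sequence, and only a constant is lost.

**Theorem 3.1** *For every class $S$, we have $M(S,0)\ge\ln\vartheta(S)-45$.*

*Proof* Write $\vartheta=\vartheta(S)$. By (1.4), some distribution $\mu$ on $S$ has $\|\mathbb E_\mu uu^\top\|=1/\vartheta$. We may assume that $\vartheta\ge2^{40}$. Apply Lemma 3.2 with
$$J=\lfloor\log_2\vartheta\rfloor-40,\qquad Q_j=I,\qquad\beta_j=(2^j/\vartheta)^{1/4}.$$
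This is allowed because $\sum_j\sqrt{\beta_j}\le2^{-5}/(1-2^{-1/8})<1/2$. We get $L_u=0$ and $L_{\rm alg}\ge\ln\vartheta-41\ln2-16\ge\ln\vartheta-45$. □

For a positive budget, stage $j$ projects away the eigendirections whose eigenvalues are not well below $2^{-j}$. Identity (2.2) shows that the budget pays for this.

**Theorem 3.2** *For every class $S$ and every $L\ge0$ with $h=H_L(S)\ge1$,*
$$M(S,L)\ge h-11\ln(4h)-20.$$

*Proof* Assume that the right side is positive. Choose a distribution $\mu$ on $S$ such that $U=\mathbb E_\mu uu^\top$ has $H_L(U)=h$. Let $p_i$ be the eigenvalues of $U$, and put
$$\theta=(4h)^{-11},\qquad J=\lfloor\log_2(\theta e^h)\rfloor-1.$$
Then $1\le J\le2h-1$. Let $Q_j$ project onto the eigenvectors of $U$ with eigenvalue at most $\theta2^{-j}$, and define
$$f(u)=\ln2\sum_{j=1}^J\bigl(1-\|Q_ju\|^2\bigr).$$
The number of indices $j\le J$ with $p_i>\theta2^{-j}$ is at most
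$$\bigl(J+1-\log_2(\theta/p_i)\bigr)_+\le\frac{(h+\ln p_i)_+}{\ln2}.$$
Hence $\mathbb E_\mu f\le L$ by (2.2).

We need a bound on $f$ for every candidate, and we need projections that are not too short. Both follow by conditioning. By Markov's inequality, $f(u)\le(1+1/h)L$ with probability at least $1/(h+1)$. The numbers $\|Q_ju\|^2$ are nonincreasing in $j$. Let $J(u)\in\{0,\dots,J\}$ count those that are at least $1/h$. Since $J(u)$ takes at most $2h$ values, there is a $J'$ for which the event
$$f(u)\le(1+1/h)L\quad\text{and}\quad J(u)=J'$$
has probability at least $1/(4h^2)$. Let $\mu'$ be $\mu$ conditioned on this event. For $j\le J'$,
$$\mathbb E_{\mu'}\,y_j(u)y_j(u)^\top\preceq4h^3\,Q_jUQ_j\preceq(4h)^{-8}\,2^{-j}I.$$
So Lemma 3.2 applies to $\mu'$ and $Q_1,\dots,Q_{J'}$, with $\beta_j=(4h)^{-2}$.

Extend the resulting sequence by $J-J'$ copies of $(\ln2)I$. Then
$$L_{\rm alg}\ge J\ln2-16\ge h-11\ln(4h)-18.$$
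The vector $u$ given by the lemma satisfies $1-\|Q_ju\|^2>1-1/h$ for $j>J'$. Its loss on the extended sequence is therefore
$$L_u\le\frac{f(u)}{1-1/h}\le\frac{h+1}{h-1}\,L.$$
Finally apply (2.3) with $\alpha=(h-1)/(h+1)$. This restores the budget $L$ and lowers the bound by at most $2$. □

This completes the proofs of (1.3) and (1.5).

### 3.3 Bounds for Matrix Hedge

We now show that no tuning of the original update can replace clipping. If $W^0$ is singular, Matrix Hedge is understood in the usual way, with its predictions supported on the range of $W^0$.

**Theorem 3.3** *Let $q\ge1$ be an integer, $m=\lceil e^{4q}\rceil$ and $n=2m+4q+2$. Let $E\subset\mathbb R^n$ be a subspace of dimension $2q+1$ with projection $P_E$, and let $S$ consist of the unit vectors with $\|P_Eu\|^2\ge1/2$. Then*
$$M(S,0)\le\ln(4q+2)\le\ln(2+\ln n).$$
*On the other hand, for every $W^0$ and $\eta>0$ there is a sequence with $\min_{u\in S}L_u=0$ on which Matrix Hedge loses at least $q/2=(\frac18-o(1))\ln n$.*

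*Proof* The first claim follows from Theorem 2.3 with $W^0=P_E/(2q+1)$.

If $W^0$ is singular, some $u\in S$ lies outside its range. Repeating $I-uu^\top$ then causes unbounded loss. So assume that $W^0$ is nonsingular, and let $K=-\log W^0$. For a subspace $V$, let $K_V$ be the compression of $K$ to $V$. Let $W_V$ be the density matrix on $V$ proportional to $\exp(-K_V)$.

*Reduction to chains of subspaces.* For any symmetric $X$,
$$\lim_{s\to\infty}\exp\bigl(X-s(I-P_V)\bigr)=P_V\exp(P_VXP_V)P_V. \tag{3.2}$$
To see this, fix $z>\|X\|$. By block inversion, $(zI-X+s(I-P_V))^{-1}$ tends to the inverse of the compression of $zI-X$ to $V$, extended by zero. Now apply the continuous function $r\mapsto e^{z-1/r}$, with value $0$ at $r=0$.

Given a chain $V_0\supset V_1\supset\dots\supset V_r$, present $I-P_{V_0}$ many times, then $I-P_{V_1}$ many times, and so on. All vectors in $V_r$ have zero loss. All matrices up to the end of block $j$ vanish on $V_j$. By (3.2), the prediction at the end of that block can be made arbitrarily close to $W_{V_j}$. It thus suffices to find a chain such that $V_r$ meets $S$ and
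$$\sum_{j<r}\operatorname{tr}\bigl(W_{V_j}(I-P_{V_{j+1}})\bigr)>q/2. \tag{3.3}$$

*Simplifying $K$.* A symmetric operator in dimension $2d-1$ has a $d$-dimensional subspace on which its compression is scalar. Indeed, order the eigenvalues and pair eigenvector $i$ with eigenvector $2d-i$ for $i<d$. Each pair spans a unit vector on which the quadratic form equals the median eigenvalue. These vectors and the median eigenvector span the required subspace.

Apply this fact inside $E$, and inside $(E+KE)^\perp$, which has dimension at least $2m$. We may subtract a multiple of $I$ from $K$ without changing any $W_V$. We obtain orthonormal vectors $e_0,\dots,e_q\in E$ and $b_1,\dots,b_m\in E^\perp$ on whose span the compression of $K$ is diagonal. Its entry is $0$ for each $e_i$ and a common number $\kappa$ for each $b_i$.

*Case $\kappa\le2q$.* Start with the span of $e_0,b_1,\dots,b_m$ and remove the $b_i$ one at a time. The vector $e_0\in S$ remains. The sum in (3.3) is
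$$\sum_{j=1}^m\frac1{e^\kappa+j}\ge\ln\frac{e^{2q}+m+1}{e^{2q}+1}\ge2q.$$

*Case $\kappa>2q$.* Put $v_0=e_0$ and
$$v_i=\sqrt{1-i/\kappa}\;e_i+\sqrt{i/\kappa}\;b_i\qquad(1\le i\le q).$$
These orthonormal vectors lie in $S$, and the compression of $K$ to their span is $\operatorname{diag}(0,1,\dots,q)$. Start with this span and remove $v_0,\dots,v_{q-1}$ in order. Each removed vector has weight at least $1-1/e$ at the time of its removal. So (3.3) holds again. □

## 4 Conclusions

We determined the minimax total loss of online variance minimization up to a constant factor for every comparison class and budget, and up to an additive constant for a zero budget. The quantum relative entropy charges for the whole spectrum of a mixture of comparators. The minimax loss depends only on the top of that spectrum, down to a level set by the budget.

Three questions remain open. We do not know whether the logarithmic term in Theorem 3.2 can be replaced by a constant, as it can for $L=0$. We have not characterized the regret $M(S,L)-L$ for large budgets. Finally, our algorithms may predict outside $\mathcal D(S)$. It would be interesting to know the minimax loss when they must sample their direction from $S$ itself.

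## Appendix A: Proof of the bound for nearly orthonormal samples

For an $m\times m$ matrix $R$, let $\|R\|_{\infty\to1}=\max s^\top Rs'$, where $s$ and $s'$ range over $\{\pm1\}^m$. We use Grothendieck's factorization theorem in the following form (see Tropp 2009, Theorem 5.3 of the arXiv version). For symmetric $R$ there is a diagonal $D\succeq0$ with
$$-D\preceq R\preceq D,\qquad\operatorname{tr}D\le2\|R\|_{\infty\to1}.$$

*Proof of Lemma 3.1* Let $\Sigma=\mathbb E\,yy^\top$ and $\lambda=\beta^4/m$. Then $\|\Sigma\|\le\lambda$ and $\operatorname{tr}\Sigma^2\le\lambda$. Let $g=\sum_j\sigma_jy_j$ with independent uniform signs $\sigma_j$, so that $\mathbb E\,gg^\top=m\Sigma$. Symmetrization and the contraction principle (Ledoux and Talagrand 1991) give, for every compact $\mathcal K\subset\mathbb R^n$,

$$\mathbb E\max_{x\in\mathcal K}\sum_j|x\cdot y_j|\le m\max_{x\in\mathcal K}\|\Sigma^{1/2}x\|+2\,\mathbb E\max_{x\in\mathcal K}x\cdot g. \tag{A.1}$$

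First let $\mathcal K$ be the image of the unit ball under $\Sigma^{1/2}$. This yields
$$\mathbb E\max_{s\in\{\pm1\}^m}\Bigl\|\Sigma^{1/2}\sum_is_iy_i\Bigr\|\le m\lambda+2\sqrt{m\lambda}\le3\beta^2.$$

Next let $y_1',\dots,y_m'$ be an independent copy of the sample, with signed sum $g'$, and put $R'_{ij}=y_i\cdot y_j'$. Condition on the $y_i$ and apply (A.1) to the $y_j'$ with $\mathcal K=\{\sum_is_iy_i:s\in\{\pm1\}^m\}$. Since $\mathbb E(y_i\cdot g')^2=m\operatorname{tr}\Sigma^2\le\beta^4$, we get
$$\mathbb E\|R'\|_{\infty\to1}\le3m\beta^2+2\sum_i\mathbb E|y_i\cdot g'|\le5m\beta^2.$$

Now let $R$ be the Gram matrix of the $y_i$ minus the identity. Its diagonal is zero, so $R=4\,\mathbb E_P[PR(I-P)]$, where $P$ is a uniformly random coordinate projection. For fixed $P$, the matrix $PR(I-P)$ has the same distribution as $PR'(I-P)$. Passing to a submatrix does not increase the norm, so
$$\mathbb E\|R\|_{\infty\to1}\le20m\beta^2.$$

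Take $D$ from the factorization theorem and delete the indices of its $\lfloor\beta m\rfloor$ largest entries. Every remaining entry is at most $\operatorname{tr}D/(\beta m)$. Hence $\|G-I\|\le2\|R\|_{\infty\to1}/(\beta m)$, and the expectation of this is at most $40\beta$. □

## Appendix B: Small entropies and the leading constants

The additive terms in (1.3) matter when $H_L(S)$ is bounded. The next theorem covers that range as well.

**Theorem B.1** *There is a universal constant $c>0$ such that $cH_L(S)\le M(S,L)\le9H_L(S)$ for all $S$ and $L\ge0$.*

*Proof* Write $h=H_L(S)$, $M=M(S,L)$ and $\vartheta=\vartheta(S)$. By (2.1),
$$L+\ln\vartheta\le h\le\vartheta L+\ln\vartheta.$$

Theorem 3.2 gives $M\ge h/2$ once $h$ exceeds a universal constant $h_0$. Suppose that $h\le h_0$, so that $\vartheta\le e^{h_0}$. Presenting multiples of $I$ shows that $M\ge L$. By (1.4), a single trial $I-uu^\top$ with a suitable $u\in S$ shows that $M\ge1-1/\vartheta$. Therefore
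$$h\le\vartheta L+\vartheta-1\le2e^{h_0}M.$$

For $h\ge1$ the upper bound follows from (1.3). For $h<1$, apply Theorem 2.1 with $\eta=1$ and $A=aW$, where $a=1+\vartheta L$ and $W$ is a maximizer in (1.4). By convexity, $\operatorname{tr}(e^A-I)\le e^a-1$. Also $u^\top Au-L\ge1/\vartheta$ on $S$. Since $(1-e^{-x})/x$ is decreasing,
$$(1-1/e)M\le\ln\frac{e^a-1}{e^{1/\vartheta}-1}\le a-\frac1\vartheta+\ln(a\vartheta)\le2(\vartheta L+\ln\vartheta)\le2eh.$$
The last step uses $\vartheta\le e$. Thus $M\le9h$. □

Theorem 2.3 shows that the leading constant $1$ in the lower bound of (1.3) cannot be raised. The constant $e/(e-1)$ is already needed for experts, in agreement with Vovk (1998). We include the standard argument.

Let $L$ be a large integer, let $n=\lceil Le^{(e-2)L}\rceil$, and let $S$ be the whole sphere. Then $H_L(S)\le L+\ln n=(e-1+o(1))L$. Present $T$ diagonal matrices whose diagonal entries are independent Bernoulli variables of mean $eL/T$. The total loss of any algorithm has mean $eL$ and variance at most $eL$.

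As $T\to\infty$, the probability that a given coordinate has total loss exactly $L$ tends to
$$\frac{e^{-eL}(eL)^L}{L!}\ge\frac{e^{-(e-2)L}}{e\sqrt L}.$$
So for large enough $T$, with probability tending to one as $L\to\infty$, some coordinate meets the budget while the algorithm loses $(e-o(1))L$. Hence $M(S,L)\ge\bigl(\frac e{e-1}-o(1)\bigr)H_L(S)$.
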